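# The Complexity of Tight Tubes for Dynamic Inversion on Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A tube certifies a planned trajectory by enclosing all tracking errors caused by bounded disturbances. Dynamic inversion on a Lie group makes the error equation linear apart from the disturbance, which enters through a constant term, a bilinear term and a remainder. We determine when this structure permits tight tubes in polynomial time. The dimension is fixed, the data are piecewise constant, and running time is measured against their bit length and integrated magnitude.

For the logarithmic controller on $SE_2(3)$, with one fixed Hurwitz gain and one fixed disturbance box, the worst attitude error along a given reference is NP-hard to approximate within any constant factor. These references contain very fast turns. When gain schedules and off-center disturbance boxes are part of the input, we prove a dichotomy for efficiently computable analytic disturbance fields under a bracket condition. Every nonzero remainder makes the final error NP-hard to approximate, even if the undisturbed loop is uniformly exponentially stable. A zero remainder permits a fully polynomial approximation scheme. On $SO(3)$ and $SE_q(3)$, no change of coordinates removes the remainder, but for a fully actuated vehicle one scalar controller state does.

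## 1 Introduction

A vehicle that follows a reference near obstacles needs a bound on its tracking error. A loose bound rejects references that are safe. One therefore wants an algorithm whose bound approaches the true worst case at polynomial cost.

Lie groups seem to offer the required structure. The undisturbed error of a group-affine system is linear in Lie algebra coordinates [2], and dynamic inversion preserves this property under feedback [3]. Huang et al. [1] split the remaining disturbance term into an input, a bilinear term and a remainder, and enclose the three parts by zonotopes. Their tubes are sound. Under strong disturbances, their final bounds for a planar aircraft exceed a simulated lower bound by up to 42%, a gap that they attribute to the bilinear term.

We ask whether a better algorithm can always close such a gap. Unless P = NP, it cannot, and the obstruction is the remainder. The bilinear term lets the disturbance choose the signs of a Partition instance, but it leaves only an exponentially small difference between the two answers. Any nonzero remainder amplifies this difference to a constant.

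The remainder depends on the coordinates in which the controller inverts the dynamics. The cost of certification is thus a property of the controller, and we find the least number of controller states that makes it polynomial.

### 1.1 Related Work

Ellipsoids [3], intervals [4] and zonotopes [1] give sound error bounds on Lie groups without a guaranteed approximation ratio. Sampling extremal trajectories approximates convex hulls of reachable sets, with an error that depends on the Lipschitz constant of the extremal flow [5]. Independent endpoint sampling can require exponentially many samples in the horizon [6]. That lower bound does not cover algorithms that know the model.

Hardness is known for polynomial and switched linear systems whose dimension is part of the input [7, 8]. It is also known for planar piecewise affine maps [9] and for systems built to simulate Turing machines [10]. In our reductions, the dimension and the nonlinearity are fixed in advance, and Theorem 2 covers every nonlinearity in its class.

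Loops without a remainder are linear systems with uncertain parameters, for which enclosure methods exist [11, 12]. Our converse direction uses vertex propagation [8], approximation of polytopes with relative error as in Protasov [13], and extent-preserving subsets [14]. Its discretization lemma adapts Bautin's finite-generation argument [15].

The affine structure of the nonzero quaternions is classical, and Helmstetter [16] showed that perfect Lie groups have no invariant affine structure. We use these two facts to count controller states.

### 1.2 Contributions

- The certification problem of [1] is NP-hard to approximate on $SE_2(3)$ for a fixed gain and a fixed centered disturbance box. The reference, whose turn rate is not bounded, is the only input (Theorem 1).
- For gain schedules and general disturbance boxes, a loop that satisfies Assumption 1 has tight bounds in polynomial time exactly when its remainder vanishes, unless P = NP (Theorems 2 and 3).
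- In this setting, a fully actuated vehicle needs no controller state on $SE(2)$ and exactly one on $SO(3)$ and on each $SE_q(3)$ (Theorem 4).

## 2 Preliminaries and Problem Formulation

### 2.1 Notations

We write $e_i$ for the unit vectors, $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the cube $[-1,1]^n$ and $\oplus$ for the Minkowski sum. Define

$$[\mathcal S]_\varepsilon=\Big\{\sum_i\lambda_is_i:\ s_i\in\mathcal S,\ \sum_i\lambda_i=1,\ \sum_i|\lambda_i|\le1+\varepsilon\Big\}.$$

This set equals $(1+\frac\varepsilon2)\operatorname{conv}\mathcal S\oplus(-\frac\varepsilon2)\operatorname{conv}\mathcal S$. In every direction, its width is $1+\varepsilon$ times that of $\mathcal S$, and the maximum of any seminorm grows by at most this factor. For a set $\mathcal M$ of matrices and $1+\delta''=(1+\delta)(1+\delta')$, multiplying coefficients gives

$$[\mathcal M]_\delta[\mathcal S]_{\delta'}\subseteq[\mathcal M\mathcal S]_{\delta''},\qquad [[\mathcal S]_\delta]_{\delta'}\subseteq[\mathcal S]_{\delta''}.\tag{1}$$

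A number or map is *computable* if it can be evaluated to $p$ bits in time polynomial in $p$ and the input length. The computable numbers form a real closed field [17]. Derivatives of fixed order of a computable analytic map are computable by finite differences.

### 2.2 Preliminaries

Let $\mathcal G$ be $SO(3)$, $SE(2)$ or $SE_q(3)$, whose elements consist of a rotation and $q$ translation vectors. For a fully actuated group-affine system with vector field $f_t$, the error $E=\bar X^{-1}X$ between the reference and the vehicle satisfies [1, 2]

$$\dot E=f_t(E)-f_t(I)E+E(u+w)^\wedge,$$

where $u$ is the control and $w$ is the disturbance.

**Definition 1 (Dynamic inversion).** Let $\chi\in\mathbb R^d$ be a controller state. Let $x=\psi(E,\chi)\in\mathbb R^n$ be an analytic chart with $\psi(I,0)=0$, such that $\psi$ and $\psi^{-1}$ are computable. The dynamic inversion controller chooses $(u,\dot\chi)$ so that $\dot x=A(t)x$ for $w=0$, with a prescribed matrix $A(t)$. It is *static* if $d=0$.

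The choice is unique because the differential of $\psi$ is invertible. The closed loop is

$$\dot x=A(t)x+\sum_{j=1}^m w_jg_j(x),\tag{2}$$

where the $g_j$ are the left-invariant vector fields in the chart. Their Taylor terms of order two and higher form the *remainder*, which vanishes exactly when all $g_j$ are affine.

The *logarithmic controller* of [1, 3] uses $x=\xi=\operatorname{Log}E$ and has $g_j=J_r^{-1}(\xi)e_j$, where $J_r$ is the right Jacobian. For $f_t(X)=X\bar u(t)^\wedge$ and a gain $K$, it has $A(t)=K-\bar u(t)^\curlywedge$, where $\bar u^\curlywedge$ is the adjoint matrix. On $SO(3)$,

$$J_r^{-1}(\phi)y=y+\tfrac12\phi\times y+\beta(\theta)\,\phi\times(\phi\times y),\qquad \beta(\theta)=\frac{1-\frac\theta2\cot\frac\theta2}{\theta^2},\tag{3}$$

with the attitude error angle $\theta=\|\phi\|$. The function $\beta$ is a power series in $\theta^2$ with positive coefficients [1]. It satisfies $\beta(0)=1/12$ and $\beta(1)<0.1$.

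**Assumption 1.** The fields $g_j$ are analytic on a ball $\mathcal U$ around $0$, and their flows $\Phi^j_s(x)$ are computable near $(s,x)=(0,0)$. The vectors $g_1(0)$, $g_2(0)$ and $[g_1,g_2](0)$ are linearly independent.

Every controller of Definition 1 satisfies this assumption. For $g_1,g_2$, take two rotation channels, or a rotation and a translation on $SE(2)$.

### 2.3 Problem Formulation

The fields are fixed, and so is a product $\mathcal V\subset\mathbb R^m$ of Euclidean unit balls, such as the cube. Constants may depend on both.

A *schedule* consists of an initial polytope $\mathcal X_0$, given by its vertices, and piecewise constant functions $A,c,\sigma$ on $[0,T]$. All data are rational. The disturbance is $w=c+\operatorname{diag}(\sigma)v$ for any measurable $v$ with values in $\mathcal V$. The *size* $S$ of a schedule is its bit length plus $\int_0^T(\|A\|+\|c\|+\|\sigma\|)\,dt$. Let $\mathcal R(t)$ be the reachable set and let $\mathrm{err}=\sup\{\|x\|:x\in\mathcal R(T)\}$.

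**Problem 1.** Given $\varepsilon\in(0,1]$, an integer $p$ and a schedule whose trajectories stay in $\mathcal U$, compute a number between $\mathrm{err}$ and $(1+\varepsilon)\,\mathrm{err}+2^{-p}$.

The loop is *tractable* if this is possible in time polynomial in $S$, $1/\varepsilon$ and $p$.

## 3 Method

We first express Partition by rotations and optional reflections of the plane. We then realize these operations in the logarithmic loop on $SE_2(3)$, and afterwards in every loop with a remainder. Finally, we compute tight tubes when the remainder vanishes and count the controller states that this requires.

### 3.1 Encoding and Amplification

The NP-complete problem Partition [18] asks whether positive integers $a_1,\dots,a_N$ have a signed sum equal to zero. Let $Z=\sum a_i$, and let $R_i$ be the planar rotation by $\alpha_i=a_i/Z$.

**Lemma 1 (Optional reflections).** For $\zeta_0,\dots,\zeta_N\in[-1,1]$, let

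$$Y_0=\zeta_0e_1,\qquad Y_i=R_i\operatorname{diag}(1,\zeta_i)Y_{i-1},\qquad y=e_1^\top Y_N.$$

Then $\|Y_i\|\le1$. For a yes-instance, $y=1$ for some choice with $\zeta_0=1$. For a no-instance, $|y|\le1-1/(4Z^2)$ for every choice.

*Proof.* Every factor has norm at most one. The number $y$ is affine in each $\zeta_i$, so $|y|$ is largest at a sign vector. There,

$$y=\zeta_0\cos\Big(\sum_i\alpha_i\prod_{l>i}\zeta_l\Big).$$

The products run through all sign patterns whose last sign is positive. For a no-instance, the modulus of the angle lies in $[1/Z,1]$. ∎

**Lemma 2 (Amplification).** Let $\mathsf m$ be a fixed increasing $C^1$ map of a compact interval onto itself without interior fixed points. Suppose that its endpoints $b_{\rm yes}$ and $b_{\rm no}$ satisfy $\mathsf m'(b_{\rm yes})>1>\mathsf m'(b_{\rm no})$. Then $O(p+\log(1/\delta))$ iterations move every point at distance at least $\delta$ from $b_{\rm yes}$ to within $2^{-p}$ of $b_{\rm no}$.

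*Proof.* Near $b_{\rm yes}$, the distance from it grows geometrically. Near $b_{\rm no}$, the distance from it shrinks geometrically. The compact interval in between is crossed in a bounded number of steps. ∎

### 3.2 A Fixed Gain on $SE_2(3)$

Write $\xi=(\phi,\nu,\rho)$ and $\bar u=(\bar\omega,\bar a,\bar v)$, so that

$$\bar u^\curlywedge\xi=(\bar\omega\times\phi,\ \bar a\times\phi+\bar\omega\times\nu,\ \bar v\times\phi+\bar\omega\times\rho).$$

We disturb one translational channel:

$$\dot\xi=(K-\bar u^\curlywedge)\xi+w\,(0,J_r^{-1}(\phi)e_3,0),\qquad|w|\le1.\tag{4}$$

The gain is $K=K_0+(e_3,0,0)^\curlywedge$, where

$$K_0\xi=(-\phi+\nu_2e_2+\rho_2e_3,\ -\nu_2e_2-\nu_3e_3,\ -\rho_2e_2-\rho_3e_3).$$

The matrix $K$ is block triangular. Its eigenvalues are $-1$, $-1\pm i$ and $(-1\pm i\sqrt3)/2$, so it is Hurwitz.

We keep $\bar\omega$ parallel to $e_3$. Then $\nu_3$ enters no other equation, and we ignore it. A pair $(a,b)$ is *stored* if $\rho_1=a$, $\nu_1=b$ and the remaining components vanish.

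A *cycle* with a bounded matrix $C\in\mathbb R^{2\times2}$ has two parts.

1. The *turn* applies $\bar u=(-\frac{\pi}{2\delta}e_3,0,0)$ for time $\delta$.
2. The *hold* applies $\bar\omega=e_3$, $\bar v=(0,-C_{11},C_{12})$ and $\bar a=(0,-C_{21},C_{22})$ for time $2\log(1/\delta)$.

In the *ideal cycle*, the turn is an exact quarter turn and the hold lasts forever. Let $\gamma(t)=te^{-t}$. Integrals in this subsection are over $[0,\infty)$.

**Lemma 3 (One cycle).** Let $|a|,|b|\le r\le3/2$. The ideal cycle keeps $\theta\le0.54r$ and maps the stored pair to the stored pair

$$C\begin{pmatrix}a\\ \int\phi_2\end{pmatrix}+\frac12\Big(\int w\phi_2\Big)e_2.\tag{5}$$

It has the following properties.

1. $\int|\phi_2-b\gamma|\le0.04|ab|$.
2. $\int|\phi_2|\le F(r)$, where $F(r)=r+r^2/48+\cdots$ is a computable power series with nonnegative coefficients. For $a=b=r$ and $w\equiv1$, we have $\int\phi_2=F(r)$.
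3. For small $\eta,\delta$, a real cycle that starts within $\eta$ of the stored pair follows the ideal hold, and ends at (5), up to an error $O(\eta+\delta)$. This holds uniformly in $w$.

*Proof.* We reduce the hold to a scalar integral equation. The turn gives $\rho_2=a$ and $\nu_2=b$. By (3) and (4), the hold keeps $\phi_1=\rho_3=0$, has $\rho_2=ae^{-t}$ and $\phi_3=a\gamma$, and satisfies

$$\dot\phi_2=-\phi_2+\nu_2,\qquad\dot\nu_2=-\nu_2+w\beta\phi_2\phi_3,$$

$$\dot\rho_1=C_{11}\phi_3+C_{12}\phi_2,\qquad\dot\nu_1=C_{21}\phi_3+(C_{22}+w/2)\phi_2.$$

Since $\int\gamma=1$, the second line gives (5). The first line gives

$$\phi_2=b\gamma+\gamma*(w\beta\phi_2\phi_3).\tag{6}$$

*Item 1.* While $\theta\le1$, we have $|\beta\phi_3|\le0.1|a|/e<0.056$. Convolution with $\gamma$ has norm one on $L^1$ and on $L^\infty$. Hence $|\phi_2|\le1.06|b|/e$, so $\theta\le0.54r<1$ for all time. Likewise $\int|\phi_2|\le1.06|b|$, and inserting this into (6) proves the item.

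*Item 2.* Define $F(r)=\int\phi_2$ for $a=b=r$ and $w\equiv1$. The Picard iterates of (6) for these data are power series in $r$ with nonnegative coefficients, and they increase coefficientwise. By induction, they dominate the moduli of the iterates for all other admissible data. The quadratic coefficient of $F$ is $\frac1{12}\int\gamma^2=\frac1{48}$.

To compute $p$ bits, integrate the analytic differential equation up to time $O(p)$ by Taylor steps of fixed length and order $O(p)$. The decay shown next bounds the tail.

*Item 3.* For arbitrary initial values, the vector $\tau=(\phi_1,\nu_2,\rho_2,\rho_3,\phi_2,\phi_3)$ obeys a closed system during the hold. Its linear part is $-I$ plus a bounded strictly triangular matrix, so its transition matrix is $O(e^{-(t-s)/2})$. Its only nonlinear term is $w\beta\phi_2\phi_3$.

Along the ideal hold, $\phi_3$ is integrable, so Grönwall's inequality gives $\tau=O(e^{-t/2})$. The deviation $\Delta$ of a nearby solution satisfies

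$$e^{t/2}\|\Delta(t)\|\le O(\|\Delta(0)\|)+O(1)\int_0^t(\|\tau\|+\|\Delta\|)\,e^{s/2}\|\Delta\|\,ds.$$

As long as $\|\Delta\|\le e^{-t/2}$, this yields $\Delta=O(\|\Delta(0)\|e^{-t/2})$. For small $\Delta(0)$, the bound therefore persists. The derivatives of $\rho_1$ and $\nu_1$ are Lipschitz functions of $\tau$, so these components deviate by $O(\eta+\|\Delta(0)\|)$. The finite turn and the truncation of the hold each contribute $O(\delta)$. ∎

**Theorem 1 (Fixed gain).** Fix $r=2^{-j}$ with an integer $j\ge0$, and let $\mathcal X_0$ consist of the errors $(0,0,ae_1)$ with $|a|\le r$. From a Partition instance and $p$, one can construct a piecewise constant reference input for (4), in time and of size polynomial in the instance length and $p$, such that $\theta\le1$ on all trajectories and:

- for a yes-instance, some trajectory has $\theta(T)\ge1/3$;
- for a no-instance, every trajectory has $\theta\le r$ on $[0,T]$ and $\theta(T)\le2^{-p}$.

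The largest attitude error over $[0,T]$ is therefore NP-hard to approximate within any constant factor.

*Proof.* We build the reference from ideal cycles and choose the accuracies last. We may assume $2^{-p}\le r$.

*Encoding.* By Lemma 3, a cycle acts as

$$(a,b)^\top\mapsto C(a,b)^\top+\tfrac12\zeta b\,e_2+O(|ab|),\qquad\zeta=\int w\gamma,$$

and $\zeta$ takes every value in $[-1,1]$. For a small $\lambda_0>0$, set $P_0=\lambda_0I$ and

$$\lambda_i=\frac{\lambda_{i-1}}{2\cos\alpha_i},\qquad P_i=\lambda_i\begin{pmatrix}\cos\alpha_i&\sin\alpha_i\\0&1\end{pmatrix},\qquad C_i=P_iR_ie_1e_1^\top P_{i-1}^{-1}.$$

Since $\cos\alpha_i>1/2$, the $C_i$ are uniformly bounded and $2^{-N}\lambda_0\le\lambda_N\le\lambda_0$. The identities $P_iR_ie_2=\frac12\lambda_{i-1}e_2$ and $e_2^\top P_{i-1}=\lambda_{i-1}e_2^\top$ give

$$\big(C_i+\tfrac12\zeta e_2e_2^\top\big)P_{i-1}=P_iR_i\operatorname{diag}(1,\zeta).$$

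A first cycle with $C=\operatorname{diag}(\lambda_0/r,0)$ stores $P_0Y_0$. The cycles $C_1,\dots,C_N$ then store $P_NY_N$ with error $2^{O(N)}\lambda_0^2$.

*Scaling.* A cycle with $C=\lambda_Ne_1e_1^\top P_N^{-1}$ gives $a=\lambda_Ny$ with the same order of error, and $b=O(\lambda_0)$. A cycle with $C=\operatorname{diag}(c,0)$ multiplies $a$ exactly by $c$ and does not increase $|b|$. We apply $O(\log(1/\lambda_N))$ of these, with $c\in[1,2]$ and total factor $r/\lambda_N$. A cycle with $C=e_2e_1^\top$ then stores $(0,ry)$ with error $2^{O(N)}\lambda_0$.

*Amplification.* Consider two cycles with the matrices

$$\begin{pmatrix}0&1\\0&1/2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&0\\0&r/F(r)-1/2\end{pmatrix}.$$

The last entry is positive because $F(r)\le1.04r$. The first cycle maps $(0,b)$ to $(b,\frac{1+\zeta}2b)$. The second maps this pair to $(0,b')$ with

$$|b'|\le\mathsf m(|b|),\qquad\mathsf m(b)=rF(b)/F(r),$$

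and $b'=r$ if $b=r$ and $w\equiv1$. The map $\mathsf m$ is increasing and strictly convex, so Lemma 2 applies with $b_{\rm yes}=r$ and $b_{\rm no}=0$.

After $k=O(p+\log Z)$ repetitions, a yes-instance can reach $b=r$, whereas a no-instance has $|b|\le r2^{-p-1}$. In both cases, $|b|\le r$.

*Output.* Apply $j$ cycles with $C=\operatorname{diag}(0,3/2)$. Each multiplies $b$ by at most two, and by exactly two for $w\equiv1$. A final turn and a hold of length one with $C=0$ give $\theta(T)=|b|/e$. Note that $1/e>1/3$.

*Accuracy.* The encoding error grows to $2^{O(N+k)}\lambda_0$, and $k$ does not depend on $\lambda_0$. A choice with $\log(1/\lambda_0)=O(N+k+p)$ makes it negligible. The total number $L$ of cycles is then polynomial. By item 3 of Lemma 3, real cycles add an error $2^{O(L)}\delta$, so $\log(1/\delta)=O(L+p)$ suffices. Each cycle has integrated norm $O(\log(1/\delta))$. By Grönwall's inequality, all data can therefore be rounded to polynomially many bits. ∎

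The undisturbed loop along these references need not be exponentially stable, although $K$ is Hurwitz. The next construction has this stability.

### 3.3 Arbitrary Remainders

Let Assumption 1 hold, so that $n\ge3$. We identify $\mathbb R$ and $\mathbb R^2$ with the first coordinates of $\mathbb R^n$. We use two kinds of *instructions* with computable data:

- $x\mapsto Mx$, with $\det M\ge0$ and $\|M\|\le2$;
- $x\mapsto\Phi^j_s(x)$, where the disturbance chooses $s$ from a given subinterval of $[-1,1]$, which may be a point.

A *block* is a sequence of instructions of bounded length whose matrices have a product of norm at most $\vartheta$. The length bound and $\vartheta\in[1/2,1)$ depend only on the fields.

**Lemma 4 (Realization).** Suppose that all runs of a sequence of $L$ blocks from a given point, including their flow arcs, stay in a fixed compact centered ball in $\mathcal U$. In time polynomial in $L$ and $p$, one can construct a schedule of polynomial size whose final reachable set is within Hausdorff distance $2^{-p}$ of the set of outputs. Its trajectories stay in $\mathcal U$, its disturbances satisfy $|w_j|\le1$, and the transition matrix of $A(t)$ satisfies

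$$\|\Phi_A(t,s)\|\le\Gamma e^{-(t-s)/\Gamma},\qquad t\ge s,\tag{7}$$

where $\Gamma$ depends only on the fields.

*Proof.* We give each instruction unit time. For a flow, set $A=0$ and let only $w_j$ act, with values in the given interval. The result is $\Phi^j_s$ with $s=\int w_j$.

For a matrix, write $M=U\Sigma V^\top$ with $U,V\in SO(n)$, and raise the singular values below $\delta$ to $\delta$. The two rotations are products of boundedly many plane rotations, and the diagonal factor is one exponential. These pieces have $w=0$ and $\|A\|=O(\log(1/\delta))$. Along them, the norm of the state is constant or convex in time, so the state stays in $\mathcal U$.

Instructions have bounded Lipschitz constants. Hence $\log(1/\delta)=O(L+p)$ and polynomially many bits give the stated accuracy. After rounding, the transition matrix of $A$ over each block has norm at most $(1+\vartheta)/2$, and transitions within a block are bounded. This proves (7). ∎

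Although the linear parts of blocks contract, the disturbance can make them expand.

**Lemma 5 (Expanding maps).**

1. For some $g\in\{g_1,g_2\}$ and a computable vector $f_2$, the vectors $f_1=g(0)$, $f_2$ and $f_3=Dg(0)f_2$ are independent.
2. One block computes an analytic map $H$ near $0\in\mathbb R^2$ with $H(0)=0$ and $DH(0)=\lambda I$, where $\lambda>1$.
3. If some $g_j$ is not affine, a fixed sequence of blocks computes a nonlinear analytic map $h$ near $0\in\mathbb R$ with $h(0)=0$ and $h'(0)>1$.

*Proof.* We obtain both maps from commutators of a flow and a matrix.

*Item 1.* The bracket $Dg_2(0)g_1(0)-Dg_1(0)g_2(0)$ lies outside the span of $g_1(0)$ and $g_2(0)$. So does one of its two terms.

*Commutators.* Let $\Phi_s$ be the flow of one field for a small fixed $s\ne0$, and let $J=D\Phi_s(0)$. Choose $\ell\ne0$ with $\ell^\top\Phi_s(0)=0$. For $M=I+\tau a\ell^\top$ with small $\tau$, the map

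$$\Psi=M^{-1}\circ\Phi_{-s}\circ M\circ\Phi_s$$

fixes $0$ and has $\det D\Psi(0)=1$. Its two matrices multiply to $I$, and

$$\partial_\tau\Psi(x)\big|_{\tau=0}=\big(\ell^\top\Phi_s(x)\big)D\Phi_s(x)^{-1}a-(\ell^\top x)a.\tag{8}$$

The conditions imposed on $a,\tau$ below are open, so these parameters can be rational.

*Item 2.* Use the field of item 1. Then $Dg(0)$ is not scalar, and neither is $J$. Choose $a$ such that $J^{-1}a$ is parallel to neither $a$ nor $\ell$. The linear part of (8) has the quadratic form

$$(\ell^\top Jx)(x^\top J^{-1}a)-(\ell^\top x)(x^\top a),$$

which is nonzero by unique factorization. Thus $D\Psi(0)$ is not orthogonal for small $\tau\ne0$. Its singular values $s_1\ge\dots\ge s_n$ have product one and are not all equal. Since $n\ge3$, it follows that $s_1s_2>1$.

Compose $\Psi$ with rotations to obtain $\Psi_1$ with $D\Psi_1(0)=\operatorname{diag}(s_1,\dots,s_n)$. Let $P$ be the quarter turn of the first coordinate plane, and let $\Pi$ project onto that plane. Then

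$$H=\vartheta\,\Pi P^\top\circ\Psi_1\circ P\circ\Psi_1$$

is a block with $\lambda=\vartheta s_1s_2$. We fix $\vartheta$ so that $\lambda>1$.

*Item 3.* Use a nonaffine field. Since $D^2\Phi_s=sD^2g_j+O(s^2)$, its flow is not affine for small $s\ne0$. Suppose that all its commutators were linear. Then (8) would be linear in $x$ for every $a$, so

$$\big(\ell^\top\Phi_s(x)\big)D\Phi_s(x)^{-1}=(\ell^\top Jx)J^{-1}.$$

Thus $J^{-1}D\Phi_s(x)$ would be scalar on a dense set, and hence everywhere near $0$. The symmetry of second derivatives forces this scalar to be constant, which makes $\Phi_s$ affine. Some commutator $\Psi'$ is therefore nonlinear.

For suitable rational vectors $\ell',v'$ of norm at most $1/2$, the block $h_1(b)=\ell'^\top\Psi'(bv')$ is nonlinear with $h_1'(0)>0$. If $h_0(b)=e_1^\top H(be_1)$ is nonlinear, take $h=h_0$. Otherwise, take $h=h_0^k\circ h_1$ for a sufficiently large fixed $k$. ∎

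We also need Koenigs' classical estimate

$$H^k(x)=\lambda^kx+O(\|\lambda^kx\|^2),\tag{9}$$

which holds uniformly in $k$ while $\lambda^kx$ is small. Indeed, $x_i=\lambda^{-i}H^i(x)$ satisfies $\|x_{i+1}-x_i\|=O(\lambda^i\|x_i\|^2)$. Summing this geometric bound gives $\|x_i\|\le2\|x\|$ by induction, and then (9). The same estimate holds for $h$.

**Theorem 2 (Every remainder is hard).** Let Assumption 1 hold, and let some $g_j$ be nonaffine. There are constants $r_0,\Gamma>0$ with the following property. From a Partition instance and $p$, one can construct a schedule, in time and of size polynomial in the instance length and $p$, with $\mathrm{err}\ge r_0$ for a yes-instance and $\mathrm{err}\le2^{-p}$ for a no-instance. The initial set is a point, all trajectories stay in $\mathcal U$, $|w_j|\le1$, and (7) holds.

*Proof.* By Lemma 4, it suffices to construct blocks. Let $c$ be a fixed small power of $1/\lambda$, and let $\epsilon$ be a power of $1/\lambda$ that we choose last. Start from $\epsilon e_1$. Extend $f_1,f_2,f_3$ to a basis with coordinate functionals $f_i^*$, and let $\Phi$ be the flow of the field in item 1 of Lemma 5.

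*Encoding.* A matrix of norm at most $1/2$ sends $\epsilon(a,b)$ to $c(\epsilon^2af_1+\epsilon bf_2)$. The flow with $s=\zeta\epsilon^3$, $|\zeta|\le1$, then gives

$$c(\epsilon^2af_1+\epsilon bf_2+\epsilon^4\zeta bf_3)+\epsilon^3\zeta f_1+O(\epsilon^5).$$

The contraction $x\mapsto cR_i(\epsilon^2f_1^*x,f_3^*x)^\top$ completes the block, with the output

$$c^2\epsilon^4\big(R_i(a,\zeta b)^\top+O(\epsilon)\big).$$

By (9), $O(\log(1/\epsilon))$ iterations of $H$ restore the scale $\epsilon$ with error $O(\epsilon^2)$. After $N$ rounds, the first coordinate is $\epsilon y$ with error $2^{O(N)}\epsilon^2$.

*The amplifier.* Choose a small rational $b_*>0$ such that $h'>1$ on $[0,b_*]$ and $(h(b)/b)'\ne0$ on $(0,b_*]$. This is possible because $h$ is analytic and nonlinear. Since $b_*/h(b_*)<1$, blocks compute

$$\mathsf m(b)=b_*h(b)/h(b_*).$$

Its only fixed points in $[0,b_*]$ are the endpoints, and its derivatives there lie strictly on opposite sides of one. Lemma 2 therefore applies.

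*Scaling.* Let $b_k=h^{-k}(b_*)$, which is computable by bisection, and let $\mu=h'(0)$. For small $b_*$, estimate (9) shows that $b_k$ has order $\mu^{-k}$ and that

$$\log(h^k)'(b)=k\log\mu+O\Big(\sum_{i<k}\mu^i|b|\Big)=k\log\mu+O(1)\qquad(|b|\le2b_k).$$

Thus $(h^k)'$ lies between constant multiples of $1/b_k$ on this interval.

Choose the least $k$ with $b_k\le c^2\epsilon$. Map $\epsilon y$ to $\pm c\epsilon yf_1$, apply $\Phi_{c\epsilon}$, and apply the contraction $b_kf_1^*/(2c\epsilon)$. Up to the error already present, this block gives $b_k(1\pm y)/2$. Then apply $h^k$, and choose the sign so that $y=1$ is sent to $b_{\rm yes}$. By the derivative bound, the values of a no-instance are sent to distance $\Omega(Z^{-2})$ from $b_{\rm yes}$, and the error becomes $2^{O(N)}\epsilon$.

*Output.* Apply $\mathsf m$ for $O(p+\log Z)$ iterations. If $b_{\rm no}=0$, stop. Otherwise, fix a small $s$ with $0<\|\Phi_s(0)\|\le b_*/2$, map $b$ to $(b/b_*)\Phi_s(0)$ and apply $\Phi_{-s}$. In both cases, $b_{\rm no}$ ends at the origin and $b_{\rm yes}$ ends at a fixed nonzero point.

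The final error is $2^{O(N+p+\log Z)}\epsilon$, so a polynomial value of $\log(1/\epsilon)$ suffices. All runs stay close to the origin if the fixed parameters are small. ∎

### 3.4 Tube Computation Without a Remainder

Suppose that the fields are affine with computable coefficients. We append the constant $1$ to the state and rescale a time step to $[0,1]$. The transition matrix of the step is $X_v=X(1)$, where

$$\dot X=\Big(A_0+\sum_jv_jA_j\Big)X,\qquad X(0)=I.$$

Later steps may stretch an exponentially thin direction of the reachable set. The discretization error must therefore be small relative to the width in every direction.

**Lemma 6 (Relative discretization).** There are $\eta,C>0$, depending only on $n$ and $\mathcal V$, with the following property. If all $\|A_j\|\le\eta$, then for every linear functional $\ell$, the function $f(v)=\ell(X_v)$ satisfies

$$|f(v)-f(v')|\le C\Delta\,(\sup f-\inf f),\qquad\Delta=\max_{j,t}\Big|\int_0^t(v_j-v'_j)\Big|.$$

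*Proof.* We expand $f$ in iterated integrals and compare both sides with finitely many coefficients.

*Expansion.* Let $\mathsf L(B)=BA_0-A_0B$. By the Cayley–Hamilton theorem, $e^{t\mathsf L}=\sum_{k<(n+1)^2}\varphi_k(t)\mathsf L^k$. Here the $\varphi_k$ are the fundamental solutions of the scalar differential equation with the characteristic polynomial of $\mathsf L$. As $\eta\to0$, they tend to $t^k/k!$ in $C^1[0,1]$, uniformly in $A_0$. We may assume $|\varphi_k|,|\varphi_k'|\le2$.

For each of the $M=m(n+1)^2$ letters $a=(j,k)$, let $B_a=\mathsf L^kA_j$ and $u_a=\varphi_kv_j$. The Peano–Baker series of $e^{-A_0t}X$ gives $f(v)-f(0)=\sum_Ic_IS_I(v)$, summed over nonempty words $I=a_1\cdots a_r$, with

$$c_I=\ell(e^{A_0}B_I),\qquad B_I=B_{a_1}\cdots B_{a_r},\qquad S_I=\int_{1>t_1>\dots>t_r>0}\prod_iu_{a_i}(t_i).$$

We have $|S_I|\le2^r/r!$. Integration by parts bounds the integral of $\varphi_k(v_j-v_j')$ over any interval by $6\Delta$. Replacing one factor at a time gives $|S_I(v)-S_I(v')|\le6\Delta r2^{r-1}/(r-1)!$. Summing over the $M^r$ words of each length yields

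$$|f(v)-f(v')|=O\big(\Delta\sup_I|c_I|\big).\tag{10}$$

*Long words.* Treat the entries of the $B_a$ as indeterminates. By Hilbert's basis theorem, the module spanned by the $B_I$ over this polynomial ring is generated by the words of some bounded length $D$. For $|I|=D+1$, taking homogeneous parts gives $B_I=\sum_{1\le|J|\le D}q_{IJ}B_J$, where the polynomials $q_{IJ}$ have no constant term. At our matrices, $\sum_J|q_{IJ}|=O(\eta)$.

Let $c_*=\max_{|J|\le D}|c_J|$. Substitute these identities for the first $D+1$ letters of a longer word. For small $\eta$, induction on the length gives $|c_I|=O(\eta c_*)$ uniformly for $|I|>D$, and $\sup_I|c_I|=c_*$.

*Short words.* Let $S_I^0$ be the integral with $t^k/k!$ in place of $\varphi_k$. These functions of $v$ are linearly independent. To see this, split a vanishing combination by its degree $r$ in $v$. Insert $v=\sum_{i=1}^r\lambda_ie_{j_i}\mathbf 1_{T_i}$, with small $\lambda_i$ and disjoint intervals $T_1>\dots>T_r$. The coefficient of $\lambda_1\cdots\lambda_r$ is the integral of the polynomial kernel for $(j_1,\dots,j_r)$ over $T_1\times\dots\times T_r$. It vanishes for all such intervals, so the kernel is zero.

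By equivalence of norms, $\sup_v|\sum_{|J|\le D}c_JS_J^0|\ge3\kappa c_*$ for a constant $\kappa>0$. For small $\eta$, replacing $S_J^0$ by $S_J$ and adding the long words each change the sum by at most $\kappa c_*$. Hence $\sup f-\inf f\ge\kappa c_*$, and (10) proves the lemma. ∎

Divide the step into $k$ equal substeps. On each substep, replace $v$ by its mean, with every component rounded toward zero to a multiple of $1/k$. This *grid disturbance* takes values in $\mathcal V$ and has $\Delta\le2/k$. For $k\ge8C$, Lemma 6 shows that the range of $f$ is at most twice as long as its range over grid disturbances. Comparing support functions gives

$$\{X_v\}\subseteq\big[\{X_{v'}:v'\text{ a grid disturbance}\}\big]_{8C/k}.\tag{11}$$

The following standard reduction [14] limits the number of points.

**Lemma 7 (Reduction).** For a finite set $\mathcal P\subset\mathbb Q^n$ and $\delta\in(0,1]$, one can find in polynomial time a subset $\mathcal P'$ of size $O(\delta^{-n})$ with $\mathcal P\subseteq[\mathcal P']_\delta$.

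*Proof.* By enumeration, find a simplex with vertices $x_0,\dots,x_r\in\mathcal P$ of largest volume in the affine hull of $\mathcal P$. By Cramer's rule, every point is $x_0+\sum b_i(x_i-x_0)$ with $|b_i|\le1$. Keep the vertices and one point from each occupied cell of side $\delta/(2n)$ in these coordinates. Every point then equals a kept point plus $\sum d_i(x_i-x_0)$ with $\sum|d_i|\le\delta/2$. ∎

**Algorithm 1 (Tube computation).**

1. Divide the schedule into $L=O(S/\varepsilon)$ steps $[t_i,t_{i+1}]$ with constant data and $\sum_j\|A_j\|\le\min(\eta,\varepsilon/2)$.
2. Divide each step into $k=\lceil48CL/\varepsilon\rceil$ substeps. Compute the affine substep map for each grid value of $v$, rounded to $O(S+p+\log(Lk))$ bits.
3. Start with the vertices of $\mathcal X_0$. In every substep, apply all maps to all points and reduce with $\delta=\varepsilon/(6Lk)$.
4. From the points $\mathcal P_i$ at time $t_i$, return $\hat{\mathcal R}_i=[\mathcal P_i]_\varepsilon\oplus2^{-p-1}\mathbb B$.

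**Theorem 3 (Tight tubes).** For fixed affine fields with computable coefficients, Algorithm 1 runs in time polynomial in $S$, $1/\varepsilon$ and $p$, and

$$\mathcal R(t_i)\subseteq\hat{\mathcal R}_i\subseteq[\mathcal R(t_i)]_\varepsilon\oplus2^{-p}\mathbb B.$$

On $[t_i,t_{i+1}]$, every trajectory satisfies $\|x(t)-x(t_i)\|\le\varepsilon(1+\|x(t_i)\|)$, which extends the enclosure to continuous time. Consequently, unless P = NP, a loop that satisfies Assumption 1 is tractable if and only if its remainder vanishes.

*Proof.* We multiply the relative errors and treat rounding separately. Let $\mathcal D_i\subseteq\mathcal R(t_i)$ be the set reached from the initial vertices by grid disturbances. Let $\tilde{\mathcal D}_i$ be the corresponding set for the rounded maps. By (1), (11), Lemma 7 and $e^{\varepsilon/6}\le1+\varepsilon/3$,

$$\mathcal R(t_i)\subseteq[\mathcal D_i]_{\varepsilon/3},\qquad\mathcal P_i\subseteq\tilde{\mathcal D}_i\subseteq[\mathcal P_i]_{\varepsilon/3}.$$

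Transition matrices and initial vertices have norm $2^{O(S)}$. The chosen precision therefore keeps corresponding points of $\mathcal D_i$ and $\tilde{\mathcal D}_i$ within $2^{-p-2}$. Forming $[\cdot]_\varepsilon$ at most doubles this error, and $(1+\varepsilon/3)^2\le1+\varepsilon$. Both inclusions follow.

There are $Lk$ substeps, each with $O(k^m)$ maps and $O(\delta^{-n})$ retained points. Bit lengths grow additively, so the running time is polynomial. The bound within a step follows from $e^{\varepsilon/2}-1\le\varepsilon$. The largest norm on the last polytope solves Problem 1, after a constant adjustment of $p$, and Theorem 2 gives the converse. ∎

### 3.5 Controller States

**Theorem 4 (Least number of states).** The least $d$ for which a controller of Definition 1 has no remainder is $0$ on $SE(2)$, and $1$ on $SO(3)$ and every $SE_q(3)$. Unless P = NP, these are also the least numbers of states of a tractable controller, and the logarithmic controller is tractable on none of these groups.

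*Proof.* By Theorem 3, we only need to decide when the fields are affine. The logarithmic fields are not, because they have the nonzero quadratic term $\frac1{12}(\xi^\curlywedge)^2$.

*The group $SE(2)$.* Let $E$ have the rotation $Q$ with angle $\phi$ and the translation $P$. Use $x=(\phi,\nu)$ with $\nu=Q^\top P$. The disturbance contributes $w_\phi$ to $\dot\phi$ and $w_\nu-w_\phi J\nu$ to $\dot\nu$, where $J$ is the quarter turn. Both terms are affine.

*One state suffices.* Let $E=(Q,P_1,\dots,P_q)$, with $q=0$ for $SO(3)$. Let $\mathsf q$ be the unit quaternion of $Q$ with positive scalar part, and set

$$z=e^\chi\mathsf q,\qquad\nu_i=Q^\top P_i,\qquad x=\big(2(z-1),\nu_1,\dots,\nu_q\big).\tag{12}$$

This is a chart on $\{\theta<\pi\}\times\mathbb R$. With the angular disturbance $w_g$, the disturbance contributes $\frac12zw_g$ to $\dot z$ and $w_i-w_g\times\nu_i$ to $\dot\nu_i$. Both terms are affine.

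*One state is necessary.* We include the proof of this case of Helmstetter's theorem [16]. Suppose that $d=0$ and all fields are affine. They extend to $\mathbb R^n$ with the same bracket relations. The Lie algebra is spanned by its brackets, so every field $g$ in it has $\operatorname{div}g=0$ and $\operatorname{tr}\operatorname{ad}_g=0$.

The derivative of $\det(g_1,\dots,g_n)$ along $g$ is this determinant times $\operatorname{div}g+\operatorname{tr}\operatorname{ad}_g$. The determinant is therefore a nonzero constant near $0$. Being a polynomial, it is constant everywhere. However, the rotation fields integrate to an affine action of the compact group $SU(2)$, which fixes the mean of any orbit. The determinant vanishes at that point, a contradiction. ∎

On $SO(3)$, the controller for (12) is the single quaternion equation $2\dot\chi+u=z^{-1}Kx$, with $K\in\mathbb R^{4\times4}$. It gives

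$$\dot x=\tfrac12(x\bar\omega-\bar\omega x)+Kx+w+\tfrac12xw.$$

The new state does not change the linear design. Apart from the scalar quaternion component, (12) agrees with $\xi$ to first order. With $A=\operatorname{diag}(-1,K-\bar u^\curlywedge)$, the linearized loop is that of the logarithmic controller with gain $K$, together with one decoupled stable mode.

The physical errors can be read from the tube. The translational errors have the norms $\|\nu_i\|$. The attitude error is $\theta=2\arctan(\|z_v\|/z_0)$, where $z_0$ and $z_v$ are the scalar and vector parts of $z$. Its sublevel sets are convex, so the convex hull does not increase its maximum.

Suppose that all trajectories satisfy $z_0\ge c$ and $\|x\|\le1/c$ for some $c\in(0,1]$, and take $2^{-p}\le\varepsilon$. The tube then lies within $O(\varepsilon/c)$ of the convex hulls of the reachable sets, and $\theta$ is $O(1/c)$-Lipschitz on $z_0\ge c/2$. For small $\varepsilon/c^2$, the certified attitude and position bounds over $[0,T]$ thus exceed the true maxima by $O(\varepsilon/c^2)$.

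## 4 Examples

We apply the theorems to the vehicle types of [1]. We report no numerical experiments.

### 4.1 Planar Aircraft

The aircraft of [1, 3] uses the logarithmic controller on $SE(2)$, to which Theorem 2 applies when arbitrary schedules are allowed. Inverting the dynamics in the heading error and the position error in the vehicle frame gives a tractable loop with the same linearization.

### 4.2 Multirotor

In the hybrid coordinates of [1], a gain schedule that acts only on the attitude produces the logarithmic loop on $SO(3)$. Theorem 2 therefore applies to its attitude error.

Now replace the attitude coordinate by $2(z-1)$, and keep the translational errors in the reference frame. The force input still assigns the velocity row, and the position row is linear. If the force disturbance $w_a$ is bounded by a centered ball, the rotated disturbance $Qw_a$ ranges over the same ball. While $z_0>0$, the loop then has the trajectories of a system without a remainder, and Theorem 3 applies for piecewise constant reference inputs.

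### 4.3 Quadrotor

An underactuated quadrotor has the thrust acceleration $\alpha=fRe_3$. Make the thrust $f>0$ a controller state, as is usual in dynamic feedback linearization [19]. With the commanded body rate $\omega$,

$$\dot\alpha=R(\dot fe_3+f\,\omega\times e_3)+(Rw_g)\times\alpha.$$

The controller can set the first term to the reference jerk plus any linear function of the errors in position, velocity and $\alpha$. If both disturbances are bounded by centered balls, $Rw_g$ and $Rw_a$ range over the same balls. For a cubic spline reference, append its acceleration as a state driven by the known piecewise constant jerk. The resulting loop has no remainder, so Theorem 3 gives tight tubes as long as $\alpha\ne0$.

## 5 Conclusion

Linear nominal error dynamics do not suffice for efficient tight certification. For gain schedules and general disturbance boxes, under Assumption 1 and unless P = NP, tractability is equivalent to a vanishing remainder. On $SO(3)$ and $SE_q(3)$, dynamic inversion achieves this with exactly one controller state.

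These are worst-case results. The hard instances are exponentially sensitive, so they are consistent with the good tubes reported in [1]. The exponent of Algorithm 1 grows with the dimension, and we have not estimated the constants of Lemma 6. We leave open whether hardness persists when the gain is constant, the disturbance box is centered and the reference inputs are also bounded.
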